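# A Note on Papernov's Theorem for Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in a hypergraph with at most four terminals, the cut condition guarantees a fractional multiflow of congestion 3/2, and we prove the companion theorem on packing hypercuts. The factor is best possible unless the demands form a star, and every demand graph on five or more terminals that is not a star needs a factor of at least 20/13. For two commodities and integer data the flow can be chosen half-integral, which gives blocking pairs of matrices with worst-case integrality gap exactly 3/2.

## 1 Introduction

Let $H=(V,\mathcal E)$ be a finite connected undirected hypergraph, possibly with parallel hyperedges. For $W\subseteq V$, the *hypercut* $\delta_H(W)$ consists of the hyperedges that meet both $W$ and $V\setminus W$. A *$vw$-hyperpath* is a sequence of distinct hyperedges in which consecutive members intersect, the first contains $v$, and the last contains $w$. Given lengths $c\in\mathbb R_+^{\mathcal E}$, we write $d_c(v,w)$ or $d_{vw}$ for the length of a shortest $vw$-hyperpath, with $d_{vv}=0$.

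A *demand graph* $R=(T,F)$ is a simple graph with $F\ne\emptyset$ and without isolated nodes. Its nodes $T\subseteq V$ are the *terminals*. Capacities $u\in\mathbb R_+^{\mathcal E}$ and demands $r\in\mathbb R_+^F$ satisfy the *cut condition* if $u(\delta_H(W))\ge r(\delta_R(W))$ for all $W\subseteq V$. A *multiflow* distributes, for each $ij\in F$, the weight $r_{ij}$ over the $ij$-hyperpaths. It has *congestion* $\gamma$ if the hyperpaths through each hyperedge $e$ have total weight at most $\gamma u_e$.

A *hypercut packing* assigns a weight $y_W\ge0$ to each nonempty proper subset $W$ of $V$. Its *load* on a hyperedge and its *separation* of two nodes are
$$\lambda_y(e)=\sum_{W:\,e\in\delta_H(W)}y_W,\qquad \sigma_y(i,j)=\sum_{W:\,|W\cap\{i,j\}|=1}y_W.$$
We study the following statement on flows and its companion on cuts.

- **(F)** For all $u,r$ satisfying the cut condition there is a multiflow of congestion $\gamma$.
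- **(C)** For all lengths $c$ there is a hypercut packing $y$ with $\lambda_y\le\gamma c$ and $\sigma_y(i,j)\ge d_c(i,j)$ for all $ij\in F$.

Figure 1 shows an example with unit capacities and demands $r_{13}=r_{24}=1$. Deleting one hyperedge disconnects only one of the two pairs, so the cut condition holds. Each pair needs three of the four hyperedges, so no multiflow has congestion below $6/4$.

```
1 --- e1 --- v1 --- e2 --- 2
      |             |
      v4            v2
      |             |
4 --- e4 --- v3 --- e3 --- 3
```
*Figure 1: Incidence graph of the hypergraph with hyperedges $e_i=\{i,v_{i-1},v_i\}$, indices modulo 4.*

In graphs, two commodities cause no such loss. This is due to Hu [6] for flows and to Seymour [13] for cuts. The general result is Papernov's [10]; see Karzanov [7] and Schrijver [12] for the cut version.

**Proposition 1 (Papernov's Theorem).** *Statements (F) and (C) hold with $\gamma=1$ for all graphs $H$ if and only if $R$ is $K_4$, $C_5$, or a union of two stars.*

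For one commodity there is no loss in hypergraphs either. Here (C) follows from the companion theorem of Borndörfer and Karbstein [1], and (F) from the following known result, also stated in [1].

**Proposition 2 (Menger's Theorem for Hypergraphs).** *For integer capacities $u$, the maximum number of $st$-hyperpaths, repetitions allowed, that use each hyperedge $e$ at most $u_e$ times is $\min\{u(\delta_H(W)): s\in W,\ t\notin W\}$.*

We ask how much of this pair of theorems survives for several commodities. Hyperedge capacities are node capacities in the incidence graph. For node capacities, with somewhat different notions of a cut, the flow-cut gap is $O(\log k)$ for $k$ commodities [3, 5], and it is bounded for planar networks with all terminals on one face [8]. Bryant and Tupper [2] relate flow-cut gaps of hypergraphs to $\ell_1$-embeddings. These results give no exact constants.

Two bounds for four terminals are elementary. Routing half of every demand from each of its ends, one terminal at a time, gives congestion 2. If all hyperedges have at most three nodes, replacing those of size three by triangles of half the capacity gives $3/2$, by Proposition 1. For hyperedges of arbitrary size we know of no earlier bound below 2, even for two commodities.

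## 2 A Counterpart to Papernov's Theorem

Let $\gamma(R)$ be the least $\gamma$ such that (F) holds in every hypergraph containing the terminals of $R$. Our main result is the following classification.

**Proposition 3.** *Statements (F) and (C) are equivalent. Moreover,*

1. *$\gamma(R)=1$ if $R$ is a star,*
2. *$\gamma(R)=3/2$ if $R$ is not a star and has at most four nodes,*
3. *$\gamma(R)\ge 20/13$ if $R$ is not a star and has at least five nodes.*

Papernov's class therefore splits in hypergraphs: $K_4$ has the factor $3/2$, while $C_5$ and the unions of two stars in case 3 do not. The main step is the companion theorem for four terminals.

**Proposition 4.** *Let $|T|=4$. For all lengths $c$ there is a hypercut packing $y$ with*
$$\lambda_y\le 3c\qquad\text{and}\qquad\sigma_y(i,j)\ge 2d_{ij}\quad\forall\, i,j\in T.\tag{1}$$

The building blocks are nested hypercuts like those produced by Dijkstra's algorithm in [1]. Call $f:V\to\mathbb R$ a *potential* if $|f(v)-f(w)|\le c_e$ whenever $v,w\in e$. Distance functions are potentials, and potentials are closed under adding constants and taking minima. In particular, every $g:T\to\mathbb R$ with $|g(i)-g(j)|\le d_{ij}$ extends to the potential $v\mapsto\min_{i\in T}(g(i)+d_{iv})$.

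For an interval $I$, let $y[f,I]$ be the packing that gives $W$ the measure of those $\theta\in I$ for which $W=\{v:f(v)\le\theta\}$. Then
$$\lambda_{y[f,I]}(e)=\big|I\cap[\min_e f,\max_e f)\big|,\qquad \sigma_{y[f,I]}(v,w)=\big|I\cap[f(v),f(w))\big|\ \text{ if } f(v)\le f(w).\tag{2}$$
For a potential $f$, this load is at most $c_e$.

Number the terminals such that
$$d_{13}+d_{24}\ \ge\ d_{14}+d_{23}\ \ge\ d_{12}+d_{34}\qquad\text{and}\qquad d_{13}\ge d_{24}.\tag{3}$$
We call $12,23,34,14$ the *sides*. With indices modulo 4, put
$$P=\tfrac12(d_{13}+d_{24}-d_{12}-d_{34}),\qquad Q=\tfrac12(d_{13}+d_{24}-d_{14}-d_{23}),$$
$$L_i=\tfrac12(d_{i,i-1}+d_{i,i+1}-d_{i-1,i+1}).$$
Then $P\ge Q\ge0$, $L_i\ge0$, and
$$d_{ij}=L_i+L_j+\rho_{ij},\qquad \rho_{12}=\rho_{34}=Q,\quad \rho_{14}=\rho_{23}=P,\quad\rho_{13}=\rho_{24}=P+Q.\tag{4}$$
This is the familiar picture of a four-point metric as a rectangle with a leg at each corner [4]. We treat short and long legs separately.

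**Lemma 5.** *If $L_2+L_4\le P+Q$, then (1) has a solution.*

**Proof.** Let $f_i(v)=d_{iv}-L_i$. For a side $ij$ let $f_{ij}=\min(f_i,f_j)$ and $h_{ij}=P+Q-\rho_{ij}$. Define
$$y=2\sum_{i=1}^4y[f_i,(-\infty,0)]+\sum_{\text{sides }ij}y[f_{ij},[0,h_{ij})].\tag{5}$$

We first check the separations. We have $f_i(i)=-L_i$ and $f_i(j)=L_j+\rho_{ij}$ for $j\neq i$. Hence the first sum separates $i$ and $j$ by $2L_i+2L_j$. The function $f_{ij}$ is at most $0$ on $i$ and $j$, and at least $h_{ij}$ on the other two terminals. The second sum therefore puts weight $2P$ on sets that separate $\{1,2\}$ from $\{3,4\}$, and weight $2Q$ on sets that separate $\{1,4\}$ from $\{2,3\}$. By (4), $\sigma_y(i,j)=2d_{ij}$.

We now bound the load of a hyperedge $e$. Let $b_i=-\min_e f_i$, so that $L_i-b_i\ge0$ is the distance from $i$ to the nearest node of $e$. Travelling from $i$ to $j$ through $e$ shows that
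$$b_i+b_j+\rho_{ij}\le c_e\qquad\forall\, i\ne j.\tag{6}$$
Let $\ell_i$ and $\ell_{ij}$ be the loads on $e$ of the eight packings in (5), so that $\lambda_y(e)=2\sum\ell_i+\sum\ell_{ij}$. Put $m_{ij}=\max(b_i,b_j)$. By (2),
$$\ell_i\le\big|[-b_i,c_e-b_i)\cap(-\infty,0)\big|,\qquad \ell_{ij}\le\big|[-m_{ij},c_e-m_{ij})\cap[0,h_{ij})\big|.\tag{7}$$
In particular $\ell_i\le b_i^+$ and $\ell_{ij}\le h_{ij}$, where $x^+=\max(x,0)$.

Let $N=\{i:b_i>0\}$. The first three cases below use neither (3) nor the hypothesis of the lemma. In these cases we may rotate the numbering, exchanging $P$ and $Q$ if necessary.

*Case 1: $N$ contains no side.* Put $g_{ij}=\ell_i+\ell_j+\ell_{ij}$, so that $\lambda_y(e)$ is the sum of the $g_{ij}$ over the four sides. If $ij$ is a side with $b_i\ge b_j$, then $\ell_j=0$, and (7) gives
$$g_{ij}\le\min\{c_e,(h_{ij}+m_{ij})^+\}.$$
Assume that $b_4$ is the smallest of the $b_i$. Then $g_{14}\le(Q+b_1)^+$ and $g_{34}\le(P+b_3)^+$. If both bounds are positive, their sum is at most $c_e$ by (6). Otherwise one of $g_{14},g_{34}$ vanishes. In either event $g_{14}+g_{34}\le c_e$, and so $\lambda_y(e)\le3c_e$.

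*Case 2: $N=\{1,2\}$.* Here $\ell_3=\ell_4=0$ and $2\ell_1+2\ell_2+\ell_{14}+\ell_{23}\le2(b_1+b_2+Q)$. Inequalities (6) and (7) give
$$\ell_{12}\le c_e-\max(b_1,b_2),\qquad \ell_{34}\le(P+m_{34})^+\le c_e-Q-\min(b_1,b_2).$$
The last step uses (6) for $13$ and $24$, and both right-hand sides are nonnegative by (6) for $12$. Adding up, $\lambda_y(e)\le2c_e+b_1+b_2+Q\le3c_e$.

*Case 3: $N=\{1,2,3\}$.* We have $\lambda_y(e)\le2(b_1+b_2+b_3)+2P+2Q$. This is the sum of the left-hand sides of (6) for $12$, $23$, and $13$, and hence at most $3c_e$.

*Case 4: $N=T$.* Since $b_2+b_4\le L_2+L_4\le P+Q$,
$$\lambda_y(e)\le2(b_1+b_3+P+Q)+2(b_2+b_4)\le2c_e+(b_2+b_4+P+Q)\le3c_e.\qquad\square$$

For long legs we combine packings of the form $y[f,\mathbb R]$. These are the line embeddings of [9], which were applied to node capacities in [5]. They could not replace Lemma 5: on a 4-cycle with unit lengths, every potential has $|f(1)-f(3)|+|f(2)-f(4)|\le2$, which forces the factor 2.

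**Lemma 6.** *If $L_2+L_4>P+Q$ and $d_{ij}\le d_{24}$ for all sides $ij$, then (1) has a solution.*

**Proof.** Consider two perfect matchings $M=\{ij,kl\}$ and $M'=\{jk,il\}$ of $T$ with
$$\Delta=\tfrac12(d_{jk}+d_{il}-d_{ij}-d_{kl})\ge0.$$
Define two functions on $T$ by listing their values at $(i,j,k,l)$:
$$g=(d_{ij},\ 0,\ d_{jk},\ d_{jk}-d_{kl}),\qquad g'=(0,\ d_{ij},\ d_{il}-d_{kl},\ d_{il}).$$
We have $g(i)-g(l)=d_{il}-2\Delta\le d_{il}$ and $g'(j)-g'(k)=d_{jk}-2\Delta\le d_{jk}$. All other conditions for extending $g$ and $g'$ to potentials follow from the triangle inequality.

Extend both, and consider $\frac12(y[g,\mathbb R]+y[g',\mathbb R])$. This packing has load at most $c$. It separates each pair in $M$ by its distance, and each pair in $M'$ by at least its distance minus $\Delta$. It separates $ik$ and $jl$ by at least $\Delta$, because $g+g'$ increases by $2\Delta$ from $i$ to $k$ and from $j$ to $l$.

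By (3) we obtain three packings. The table gives lower bounds on their separation of a pair at distance $t$.

| | $M$ | $M'$ | pairs $12,34$ | pairs $14,23$ | pairs $13,24$ |
|---|---|---|---|---|---|
| $y^1$ | $14,23$ | $13,24$ | $Q$ | $t$ | $t-Q$ |
| $y^2$ | $12,34$ | $13,24$ | $t$ | $P$ | $t-P$ |
| $y^3$ | $12,34$ | $14,23$ | $t$ | $t-(P-Q)$ | $P-Q$ |

Let $y=\alpha_1y^1+\alpha_2y^2+\alpha_3y^3$ with $\alpha\ge0$ and $\alpha_1+\alpha_2+\alpha_3=3$. Then $\lambda_y\le3c$. For the three kinds of pairs, the separation minus $2t$ is at least
$$\begin{aligned}
s_1(t)&=(1-\alpha_1)t+\alpha_1Q,\\
s_2(t)&=(1-\alpha_2)t+\alpha_2P-\alpha_3(P-Q),\\
s_3(t)&=(1-\alpha_3)t-\alpha_1Q-\alpha_2P+\alpha_3(P-Q),
\end{aligned}$$
respectively. Observe that $s_1+s_2+s_3=0$.

Put $D=d_{24}$. By (4) and the hypothesis, $D>2P+2Q$. Choose $\alpha_1=D/(D-Q)\in[1,2)$, which makes $s_1(D)=0$. Let $\alpha_2$ range over $[1,3-\alpha_1]$, so that $0\le\alpha_3\le1$.

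At $\alpha_2=1$ we have $s_2(D)=P-\alpha_3(P-Q)\ge0$. At $\alpha_2=3-\alpha_1$ we have $\alpha_3=0$ and $s_3(D)\ge D-2Q-2P>0$, hence $s_2(D)<0$. Some $\alpha_2$ in this range therefore gives $s_1(D)=s_2(D)=s_3(D)=0$.

For this choice $s_1$ and $s_2$ are nonincreasing, and the sides have distance at most $D$. The function $s_3$ is nondecreasing, and $13$ and $24$ have distance at least $D$. This proves (1). $\square$

Call $c$ *reduced* if $T$ has a perfect matching whose two distances are both at least as large as each of the other four. We can then take this matching to be $\{13,24\}$ in (3), and Lemmas 5 and 6 solve (1). We reach reduced lengths by removing cuts, in the spirit of the proofs for graphs [7, 12].

**Lemma 7.** *If $c$ is not reduced, there are lengths $c'\neq c$ and a hypercut packing $y$ with*
$$\lambda_y+3c'\le3c,\qquad\sigma_y(j,k)+2d_{c'}(j,k)\ge2d_c(j,k)\quad\forall\, j,k\in T.\tag{8}$$

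**Proof.** In this proof we number the terminals such that $d_{12}$ is the largest distance and $d_{13}$ is the largest of $d_{13},d_{14},d_{23},d_{24}$. As $c$ is not reduced, $d_{34}<d_{13}$. We claim that one of the following holds:

- (a) $d_{23},d_{24}<d_{12}$. In this case put $S=\{1\}$.
- (b) $d_{14},d_{24},d_{34}<d_{12}=d_{13}=d_{23}$. In this case put $S=\{1,2,3\}$.

Indeed, if (a) fails, then $d_{13}=d_{12}$. As $c$ is not reduced, $d_{24}<d_{12}$. Hence $d_{23}=d_{12}$, which in turn forces $d_{14}<d_{12}$.

For $i\in S$ let $W_i=\{v:d_{iv}=0\}$. By the strict inequalities above and the triangle inequality, $i$ is the only terminal in $W_i$. The hypercut $\delta_H(W_i)$ is nonempty, and its hyperedges have positive length. Give each $W_i$ the weight $3\varepsilon$ and set
$$c'_e=c_e-\varepsilon\,|\{i\in S:e\in\delta_H(W_i)\}|.$$
Choose $\varepsilon>0$ so small that $c'\ge0$ and that every $jk$-hyperpath which is not shortest for $c$ still has $c'$-length at least $d_{jk}$.

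The first part of (8) holds with equality, and $\sigma_y(j,k)=3\varepsilon|S\cap\{j,k\}|$ for $j\ne k$. It remains to show that every $jk$-hyperpath $\pi$ which is shortest for $c$ satisfies
$$\sum_{i\in S}|\pi\cap\delta_H(W_i)|\le\tfrac32\,|S\cap\{j,k\}|.\tag{9}$$
We use three properties, for $i\in S$.

1. If $i\in\{j,k\}$, then $|\pi\cap\delta_H(W_i)|\le1$. Otherwise we could skip the one of these hyperedges that comes first as seen from $i$, and shorten $\pi$.
2. If $|\pi\cap\delta_H(W_i)|\ge1$, then $d_{ij},d_{ik}\le d_{jk}$, because $W_i$ can be reached along $\pi$ from either end.
3. If $|\pi\cap\delta_H(W_i)|\ge2$, then $d_{ij}+d_{ik}\le d_{jk}$, because this can be done along disjoint parts of $\pi$.

In case (a), the sum in (9) is $0$ for the pairs $23,24,34$ by Property 2. It is at most $1$ for the other pairs by Property 1. In case (b), it is at most $1$ for the pairs $14,24,34$ by Properties 1 and 2. It is at most $3$ for the pairs inside $S$ by Properties 1 and 3. This proves (9). $\square$

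**Proof of Proposition 4.** The nonnegative solutions $(c',y)$ of (8) form a closed set that contains $(c,0)$. The set is bounded because $H$ is connected. Choose a solution that minimizes $\sum_e c'_e$. Then $c'$ is reduced, since otherwise we could apply Lemma 7 to $c'$, add the resulting packing to $y$, and obtain a smaller sum. By Lemmas 5 and 6, system (1) for $c'$ has a solution $y'$. Then $y+y'$ solves (1) for $c$. $\square$

**Proof of Proposition 3.** Consider the inequality
$$\sum_{ij\in F}r_{ij}\,d_c(i,j)\le\gamma\sum_{e\in\mathcal E}u_ec_e.\tag{10}$$
By Farkas' lemma, given $u$ and $r$, a multiflow of congestion $\gamma$ exists if and only if (10) holds for all $c\ge0$. By the same lemma, given $c$, the packing in (C) exists if and only if (10) holds for all $u,r\ge0$ satisfying the cut condition. Hence (F) and (C) are equivalent.

Passing to a subgraph of $R$ cannot increase $\gamma(R)$. Indeed, unused pairs can be given demand zero, and unused terminals can be attached by pendant edges of capacity zero.

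*Stars.* Clearly $\gamma(R)\ge1$. If $R$ is a star with center $s$, then $y[d_c(s,\cdot),\mathbb R]$ proves (C) with $\gamma=1$.

*At most four terminals.* Halving the packing of Proposition 4 gives $\gamma(R)\le\gamma(K_4)\le3/2$. A demand graph that is not a star contains two disjoint edges or a triangle. For two disjoint edges, Figure 1 gives the lower bound $3/2$. For a triangle, take unit demands and one hyperedge of capacity 2 containing the three terminals.

*At least five terminals.* If $R$ is not a star, it contains two disjoint edges. Together with an edge at a fifth node, they form a subgraph with edges $st,st',pq$ on five nodes, or with edges $st,s't',pq$ on six nodes.

For the first subgraph take demands $r_{st}=r_{st'}=1$ and $r_{pq}=2$, and the following nine hyperedges of capacity one. The last two columns list the values of two functions $f_s$ and $f_p$ at the nodes, in the order shown.

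| hyperedge | nodes | $c_e$ | $f_s$ | $f_p$ |
|---|---|---|---|---|
| $e_1$ | $s,v_1,v_2$ | 1 | 0, 1, 1 | 3, 2, 3 |
| $e_2$ | $s,v_3,v_4$ | 3 | 0, 3, 3 | 3, 1, 4 |
| $e_3$ | $p,v_1,v_5$ | 2 | 3, 1, 3 | 0, 2, 2 |
| $e_4$ | $q,v_2,v_6$ | 2 | 3, 1, 3 | 5, 3, 3 |
| $e_5$ | $p,v_3,v_7$ | 1 | 3, 3, 4 | 0, 1, 1 |
| $e_6$ | $q,v_4,v_8$ | 1 | 3, 3, 4 | 5, 4, 4 |
| $e_7$ | $v_5,v_6,v_9,v_{10}$ | 1 | 3, 3, 4, 4 | 2, 3, 2, 3 |
| $e_8$ | $t,v_7,v_9$ | 1 | 5, 4, 4 | 2, 1, 2 |
| $e_9$ | $t',v_8,v_{10}$ | 1 | 5, 4, 4 | 4, 4, 3 |

This hypergraph has two systems of four hyperedge-disjoint hyperpaths:

- $(e_1,e_4)$ and $(e_2,e_6)$ from $s$ to $q$, $(e_5,e_8)$ from $p$ to $t$, and $(e_3,e_7,e_9)$ from $p$ to $t'$;
- $(e_1,e_3)$ and $(e_2,e_5)$ from $s$ to $p$, $(e_6,e_9)$ from $q$ to $t'$, and $(e_4,e_7,e_8)$ from $q$ to $t$.

To check the cut condition, let $s\notin W$ and $k=|W\cap\{t,t'\}|$. If $W$ contains exactly one of $p,q$, the demand across the cut is $k+2$, and $k+2$ hyperpaths of one of the systems cross it. Otherwise the demand is $k\le2$, and at least $k$ hyperpaths of the first system cross the cut.

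The table shows that $f_s$ and $f_p$ are potentials, so $d_{st},d_{st'},d_{pq}\ge5$. The lengths sum to 13, and (10) yields $20\le13\gamma$.

For the second subgraph add a hyperedge $\{s,s'\}$ of capacity one and length zero, and move the demand $st'$ to $s't'$. Separating $s'$ from $s$ adds one to the capacity of a cut and at most one to its demand. The cut condition is therefore preserved, and again $20\le13\gamma$. $\square$

The exact values of $\gamma(R)$ in the third case are not determined here.

## 3 A Class of Nearly Ideal Matrices

For two commodities the results have integer versions. Let $s_1,t_1,s_2,t_2$ be distinct nodes, and call $\delta_H(W)$ a *double hypercut* if $W$ separates both $s_1$ from $t_1$ and $s_2$ from $t_2$.

**Proposition 8 (Hu's Theorem for Hypergraphs).** *Let integer capacities $u$ and integer demands $r_1,r_2$ satisfy the cut condition. Then there are $2r_1$ hyperpaths from $s_1$ to $t_1$ and $2r_2$ hyperpaths from $s_2$ to $t_2$, repetitions allowed, that together use each hyperedge $e$ at most $3u_e$ times.*

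Giving each hyperpath the weight $1/2$ yields a half-integral multiflow of congestion $3/2$. An integral multiflow in Figure 1 needs congestion 2.

**Proof.** Replacing each $e$ by $u_e$ parallel copies, we may assume $u=1$. We may also assume $r_1\ge r_2$.

As in the classical proof for graphs [11], we start from two single-commodity flows. Join a new source to $s_i$ and a new sink to $t_i$ by $r_i$ parallel edges each, for $i=1,2$. By the cut condition, every cut between source and sink has at least $r_1+r_2$ members. Proposition 2 gives a system $\mathcal A$ of hyperedge-disjoint hyperpaths from $\{s_1,s_2\}$ to $\{t_1,t_2\}$, in which $s_i$ and $t_i$ are each an end of exactly $r_i$ members. Exchanging $s_2$ and $t_2$ gives a system $\mathcal B$ of the same kind from $\{s_1,t_2\}$ to $\{t_1,s_2\}$.

Let $\mathcal E_2$ consist of the hyperedges that lie on a member of $\mathcal A$ and a member of $\mathcal B$ with a common end in $\{s_2,t_2\}$. Let $\mathcal E_1=\mathcal E\setminus\mathcal E_2$. Define capacities $u^i$ to be 2 on $\mathcal E_i$ and 1 elsewhere, so that $u^1+u^2=3$. By Proposition 2 it suffices to prove $u^i(\delta_H(W))\ge2r_i$ whenever $W$ separates $s_i$ from $t_i$.

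Suppose first that $W$ or its complement contains only one terminal $x\in\{s_i,t_i\}$. The $r_i$ members of $\mathcal A$ and the $r_i$ members of $\mathcal B$ with end $x$ all cross the cut. It is enough to show that a hyperedge shared by two of them belongs to $\mathcal E_i$. For $i=2$ this holds by definition. For $i=1$, a shared hyperedge in $\mathcal E_2$ would force the two hyperpaths to have the same two ends, one from each commodity. This is impossible, because such a pair of ends is $s_1t_2$ or $s_2t_1$ in $\mathcal A$, and $s_1s_2$ or $t_2t_1$ in $\mathcal B$.

Otherwise $\delta_H(W)$ is a double hypercut, and by symmetry it separates $\{s_1,s_2\}$ from $\{t_1,t_2\}$. All $r_1+r_2\ge2r_2$ members of $\mathcal A$ cross it, which settles $i=2$. At least $r_1-r_2$ of them join $s_1$ to $t_1$, and their hyperedges lie in $\mathcal E_1$. Hence $u^1(\delta_H(W))\ge(r_1+r_2)+(r_1-r_2)=2r_1$. $\square$

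**Proposition 9.** *For integer lengths $c$ let $D=\min\{d_c(s_1,t_1),d_c(s_2,t_2)\}$. There are $2D$ double hypercuts, repetitions allowed, that use each hyperedge $e$ at most $3c_e$ times.*

**Proof.** Write $1,2,3,4$ for $s_1,s_2,t_1,t_2$. The triangle inequality gives $\min(d_{14},d_{23})+\min(d_{12},d_{34})\ge D$. Choose nonnegative integers $P\le\min(d_{14},d_{23})$ and $Q\le\min(d_{12},d_{34})$ with $P+Q=D$.

Form the packing (5) with these $P,Q$ and with all $L_i=0$. Its first sum vanishes. Its second sum is integral and consists of $2P+2Q$ double hypercuts. Since all $b_i\le0$, Case 1 in the proof of Lemma 5 applies. That case uses (6) only for the pairs $13$ and $24$, where it holds because $d_{13},d_{24}\ge P+Q$. $\square$

Let $A_p$ be the incidence matrix of the minimal sets of hyperedges that connect at least one of the two pairs. Let $A_c$ be the incidence matrix of the minimal sets whose deletion disconnects both pairs. These matrices form a blocking pair. They are ideal for graphs by Hu's theorem, and their one-pair analogues are ideal for hypergraphs [1].

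**Corollary 10.** *For $A\in\{A_p,A_c\}$ and every nonnegative integer vector $w$,*
$$\max\{\mathbf 1^Ty: A^Ty\le w,\ y\ge0,\ 3y\text{ integral}\}\ \ge\ \tfrac23\min\{w^Tx:Ax\ge\mathbf 1,\ x\in\{0,1\}^{\mathcal E}\}.$$

**Proof.** For $A_c$ the minimum is the number $D$ of Proposition 9 with $c=w$. Each of the $2D$ double hypercuts contains a row of $A_c$, and we add $1/3$ to the weight of that row.

For $A_p$ let $\mu$ be the minimum, and let $\mu_i$ be the least weight of a hypercut between $s_i$ and $t_i$. Then $\mu_1\le\mu\le\mu_1+\mu_2$, and every double hypercut has weight at least $\mu$. The demands $r_1=\mu_1$ and $r_2=\mu-\mu_1$ therefore satisfy the cut condition for $u=w$. Proposition 8 gives $2\mu$ hyperpaths. Each contains a row of $A_p$, and we again add $1/3$ to the weight of that row. $\square$

The factor cannot be improved for either matrix, even if arbitrary fractional $y$ are allowed. The hypergraph of Figure 1 has
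$$A_p=\begin{pmatrix}1&1&1&0\\1&1&0&1\\1&0&1&1\\0&1&1&1\end{pmatrix},\qquad
A_c=\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\\0&1&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix}.$$
For $w=\mathbf 1$ the integer minima are $2$ and $3$, while the fractional solutions $x=\frac13\mathbf 1$ and $x=\frac12\mathbf 1$ have values $4/3$ and $2$.

## References

[1] R. Borndörfer and M. Karbstein. A note on Menger's theorem for hypergraphs. ZIB Report, Zuse Institute Berlin, 2012.

[2] D. Bryant and P. F. Tupper. Diversities and the geometry of hypergraphs. arXiv:1312.5408.

[3] C. Chekuri, S. Kannan, A. Raja, and P. Viswanath. Multicommodity flows and cuts in polymatroidal networks. arXiv:1110.6832.

[4] A. W. M. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Adv. Math.* 53 (1984), 321–402.

[5] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* 38 (2008), 629–657.

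[6] T. C. Hu. Multi-commodity network flows. *Oper. Res.* 11 (1963), 344–360.

[7] A. V. Karzanov. Metrics and undirected cuts. *Math. Programming* 32 (1985), 183–198.

[8] J. R. Lee, M. Mendel, and M. Moharrami. A node-capacitated Okamura-Seymour theorem. arXiv:1209.2744.

[9] J. Matoušek and Y. Rabinovich. On dominated $\ell_1$ metrics. *Israel J. Math.* 123 (2001), 285–301.

[10] B. A. Papernov. Feasibility of multicommodity flows (in Russian). In *Studies in Discrete Optimization*, Nauka, Moscow, 1976, 230–261.

[11] M. Sakarovitch. Two commodity network flows and linear programming. *Math. Programming* 4 (1973), 1–20.

[12] A. Schrijver. Short proofs on multicommodity flows and cuts. *J. Combin. Theory Ser. B* 53 (1991), 32–39.

[13] P. D. Seymour. A two-commodity cut theorem. *Discrete Math.* 23 (1978), 177–181.
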